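\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frh}{\mathfrak{h}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\lact}{\mathbin{\rightharpoonup}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{Sign Rank and State Space Realization\\ For Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier reveals only the sign of a score. We determine which
convergent formal series of events have a Hankel matrix of finite sign
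rank near a transversal point of the decision boundary. They are those
whose labels are produced either by a system with a one-dimensional state
or, near almost every point of the boundary, by a system on an algebraic
group with a rational threshold classifier. Outside the one-dimensional
case, the smallest such group is unique up to isogeny, and a linear
realization exists if and only if this group is affine.
\end{abstract}

\section{Introduction}

Suppose that the history of a bank account is a sequence of transactions,
each with a type and a real amount. A fraud model gives the history $w$ a
score $p[w]$ and reports the label $\sgn p[w]$. We see the labels and
never the scores. We would like to know whether the labels come from a
finite dimensional state which each transaction updates, and what the
state space looks like.

Grossman and Larson~\cite{GL} proposed that questions of this kind should
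have answers in the style of the Myhill--Nerode theorem, in which a
finiteness condition on the data produces the machine. Following
\cite{Fliess83,GL92}, they constructed a state space for numerical series
of finite Lie rank. Their main object, however, is a series of
classification rates, and their main theorem about it starts from a given
realization and reduces the number of its parameters. In their model the
rates carry the same information as the predicted labels: if one resets the
true label of a single account, the change in the rate shows what was
predicted for it. What is missing is therefore a realization theorem
whose finiteness condition involves only labels.

For numerical outputs the basic result is the following
\cite{CP,Fliess74}.

\begin{theorem}[Carlyle--Paz, Fliess]\label{classical}
For a function $p$ from words to a field, the following are equivalent:
\begin{enumerate}
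\item the Hankel matrix $(p(uu'))_{u,u'}$ has finite rank;
\item there are matrices $M_r$ and vectors $\lambda,\mu$ with
$p(r_1\cdots r_n)=\lambda M_{r_1}\cdots M_{r_n}\mu$.
\end{enumerate}
\end{theorem}

For labels, the counterpart of rank is sign rank \cite{PS,BES}. The matrix
of labels has finite sign rank if
\[
\sgn p[xy]=\sgn\langle a(x),b(y)\rangle
\]
for some maps $a,b$ from histories to $\bbR^d$. One can think of a history
which is stored in two parts at two sites. Each site reduces its part to a
profile of $d$ numbers, and the label is read from the two profiles. The
maps $a$ and $b$ are arbitrary. They need not be measurable, and no rule
for updating them is given.

We prove that, for a convergent series near a transversal point of the
decision boundary, finite sign rank has exactly two sources. Either the
labels come from a system on a line, with arbitrary analytic updates and a
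threshold, or they come from a system in which each transaction multiplies
the state by an element of an algebraic group, and the label is the sign of
a rational function. We do not assume finite Lie rank. The conclusion is
the same if the inner product is replaced by any semialgebraic test, such
as a decision tree or a ReLU network applied to the two profiles.

There is a matching statement about Hopf algebras. If $U$ is the Hopf
algebra of events, condition~(1) of Theorem~\ref{classical} says that
$\Delta p$ belongs to $U^*\otimes U^*$. The condition for labels turns out
to be that $\Delta p$ \emph{divides} a nonzero element of $U^*\otimes U^*$.
Theorem~\ref{classical} produces only matrix groups. Here abelian varieties
also occur, and we give labels of sign rank at most~$6$ which have no
linear realization. We also give a polynomial system in the plane whose
labels have infinite sign rank.

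The results are local, as is Fliess's theorem on Lie rank. In the group
case the exact agreement of labels is proved away from a nowhere dense part
of the boundary. Sign rank always refers to the whole infinite matrix; we
do not decide whether a uniform bound for its finite submatrices would be
enough.

Section~\ref{prelim} gives the definitions. Section~\ref{group} proves the
theorem about Hopf algebras. Section~\ref{profiles} replaces arbitrary
profiles by power series. Section~\ref{labels} proves the main result,
Theorem~\ref{main}. Section~\ref{minimal} treats uniqueness and linear
realizations and contains the examples.

The realization theorems of Sussmann~\cite{Sussmann},
Jakubczyk~\cite{Jak} and Fliess~\cite{Fliess83} use the values of the
output. Boja\'nczyk, Lopez, Stefa\'nski and Yaghoubi~\cite{BLSY} recently
characterized weighted automata by protocols between two sites; their
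protocols may add and multiply the numbers exchanged but may not test
their signs. Barsotti~\cite{Barsotti} obtained commutative group varieties
from power series $\theta$ for which $\theta(x+y)\theta(x-y)$ has finite
rank. This is a commutative predecessor of Theorem~\ref{formal} in which
the cofactor is prescribed.

Several of our methods come from other fields. The argument of
Lemma~\ref{addition} is a formal version of the reflection method of
Webster~\cite{Webster} and of Baouendi, Ebenfelt and Rothschild~\cite{BER}.
Gaussier and Merker~\cite{GM} used that method to show that the local
automorphisms of a minimal, finitely nondegenerate algebraic CR manifold
form a local algebraic group; see \cite{PZ} for a related use of jets in
differential algebra. The passage from the Baire property to continuity
and then to smoothness follows the theory of functional
equations~\cite{Jarai}. Lemma~\ref{hypersurface} adapts an argument of
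Ax~\cite{Ax}.

\section{Preliminaries}\label{prelim}

Let $k$ be a field of characteristic zero. Let $S_0$ be a finite set of
event types, and fix $s\in S_0$. Let $U=k\langle S_0\rangle$ be the Hopf
algebra in which the elements of $S_0$ are primitive, and let $\frg=P(U)$
be its Lie algebra of primitive elements. Put $A=U^*$ and
$A_n=(U^{\otimes n})^*$. Each $\xi\in\frg$ gives a derivation of $A$,
defined by $(\xi\lact a)(u)=a(u\xi)$.

We write elements of $A_n$ as functions of $n$ formal group variables
$g,h,\gamma,\ldots$. Thus $a(gh)=\Delta a$ is the functional
$u\otimes u'\mapsto a(uu')$, the series $a(g^{-1})$ is obtained from the
antipode, and $A\otimes A\subset A_2$ consists of the finite sums
$\sum a_i(g)b_i(h)$.

Choose an ordered basis of $\frg$ in which $s$ comes last. The
Poincar\'e--Birkhoff--Witt theorem identifies $A$ with the ring
$k[[x_0,x_1,\ldots]]$ of all formal sums of monomials, with $x_0$ dual to
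$s$. Put $\bar x=(x_1,x_2,\ldots)$. Setting $\bar x=0$ means taking
$g=e^{x_0s}$. We use $x'$ for the coordinates of $g'$ and $y$ for those
of~$h$.

\begin{dfn}
A {\em score} is a series $p\in A$ with $p(1)=0$ and $p(s)=1$.
\end{dfn}

This says that we start on the decision boundary and that the event $s$
crosses it. By the formal implicit function theorem, $p(g)=0$ can be solved
for $x_0$, and $p(gh)=0$ for either $x_0$ or $y_0$. In particular $p$ and
$\Delta p$ generate prime ideals. Define $\alpha,\beta\in A$, with zero
constant terms, by
\[
p(ge^{-\alpha(g)s})=0,\qquad p(e^{-\beta(h)s}h)=0 .
\]
Both are unit multiples of $p$. For $q\in A$ and $Q\in A_2$ we have
\begin{equation}\label{test}
p\mid q\iff q(ge^{-\alpha(g)s})=0,\qquad
\Delta p\mid Q\iff Q(g,he^{-\alpha(gh)s})=0 .
\end{equation}

\begin{dfn}
The score $p$ is {\em flat} if $p(gh)$ divides $\alpha(g)+\beta(h)$.
\end{dfn}

A \emph{system on the line} is a family of formal vector fields
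$V_r(z)\,d/dz$, $r\in S_0$, with initial state $z=0$. Its state series
$z(g)\in A$ is the series differentially produced by $(k[[z]],z)$ in the
sense of \cite{GL}.

\begin{lemma}\label{flat}
\begin{enumerate}
\item If $p(gh)$ divides $a(g)+b(h)$ and $a(s)\ne0$, then $p$ is flat.
\item A score is flat if and only if it is a unit multiple of the state
series of a system on the line. In that case $\alpha$ is such a state
series.
\end{enumerate}
\end{lemma}

\pf
For part~(1), put $\theta(t)=a(e^{ts})$. The series $\Delta p$ vanishes at
each of the pairs
\[
(g,e^{-\alpha(g)s}),\qquad (e^{\alpha(g)s},e^{-\alpha(g)s}),\qquad
(e^{-\beta(h)s},h).
\]
Hence $a=\theta(\alpha)$ and $b=-\theta(-\beta)$. Since $\theta'(0)\neq0$,
the series $a(g)+b(h)$ is a unit multiple of $\alpha(g)+\beta(h)$.

For part~(2), suppose that $p$ is flat. Then $t=\alpha(gh)$ is the solution
of $\alpha(g)+\beta(he^{-ts})=0$, so it depends on $g$ only through
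$\alpha(g)$. Since $\alpha(e^{zs})=z$, this gives
\begin{equation}\label{update}
\alpha(gh)=\alpha(e^{\alpha(g)s}h).
\end{equation}
Thus $\alpha$ is the state series for
$V_r(z)=\partial_t\alpha(e^{zs}e^{tr})|_{t=0}$. Conversely, a state series
satisfies $z(gh)=\Phi(z(g),h)$, where $\Phi(z,1)=z$ and
$\Phi(z(h^{-1}),h)=0$. So $z(gh)$ is a unit multiple of $z(g)-z(h^{-1})$,
and part~(1) applies.

\medskip

A \emph{group system} is a connected algebraic group $G$ over $k$, not
necessarily affine, with a homomorphism $\phi$ from $\frg$ to the Lie
algebra $\Lie G$ of left invariant vector fields. It gives an algebra map
\[
\phi^*:\calO_{G,1}\longrightarrow A,\qquad (\phi^*f)(u)=(\phi(u)f)(1).
\]
We call the system \emph{accessible} if $\phi^*$ is injective. In that case
no proper closed subgroup has a Lie algebra containing $\phi(\frg)$. In
general $\ker\phi^*$ defines a closed connected subgroup, the Zariski
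closure of the image of the formal group, on which the system is
accessible.

\begin{dfn}
A {\em group realization} of $p$ is an accessible group system such that
$p$ divides $\phi^*f$ for some nonzero $f\in\calO_{G,1}$.
\end{dfn}

Since $s\lact p$ is a unit, applying $\phi(s)$ to $f$ lowers the exact
power of $p$ dividing $\phi^*f$ by one. We can therefore choose $f$ so that
\begin{equation}\label{simple}
p\mid\phi^*f,\qquad p\nmid\phi^*(\phi(s)f).
\end{equation}

For the rest of this section $k=\bbR$, and $p$ is a \emph{convergent}
score: $|p(u)|\le cM^nn!$ for all words $u$ of length $n$. The generating
series of every analytic system is convergent in this
sense~\cite{Fliess83}. A \emph{history} is a sequence
$w=(r_1,t_1)\cdots(r_n,t_n)$ of types $r_i\in S_0$ and amounts
$t_i\in\bbR$. Its size is $|w|=\sum|t_i|$, and $w^{-1}$ is the reversed
history with the amounts negated. Put
\[
e^w=e^{t_1r_1}\cdots e^{t_nr_n},\qquad p[w]=p(e^w).
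\]
For a real group system, $\phi[w]\in G(\bbR)$ denotes the ordered product
of the elements $\exp t_i\phi(r_i)$.

The series $p[w]$ converges for $|w|<1/M$ and is analytic in the amounts.
Uniformly in the number of events,
\[
p[w]=O(|w|),\qquad \partial_t\,p[v(s,t)w]=1+O(|v|+|t|+|w|).
\]
So for small $|w|$ the equations defining $\alpha$ and $\beta$ have unique
small solutions $\alpha[w]$ and $\beta[w]$. They are $O(|w|)$, and each
is $p[w]$ times a positive analytic function of the amounts. We fix a small
$\varepsilon>0$. The histories used below have size at most a fixed
multiple of $\varepsilon$, and we choose $\varepsilon$ so that these facts
apply to all of them.

List $S_0$ as $s,r_2,\ldots,r_m$. Let $W_N$ be the set of histories of size
less than $\varepsilon$ whose sequence of types is $(sr_2\cdots r_m)^Ns$.
It is a convex open set in a Euclidean space. After inserting zero amounts,
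every history of size less than $\varepsilon$ lies in $W_N$ for all large
$N$. Put
\[
Z_N=\{\,(x,y)\in W_N\times W_N\mid p[xy]=0\,\}.
\]
We use two facts repeatedly. First, the coefficient of $t_1\cdots t_n$ in
$a(e^w)$ is $a(r_1\cdots r_n)$. So identities in $A$ and $A_2$, and by
(\ref{test}) divisibility by $p$ and $\Delta p$, can be checked on Taylor
series at the origins of the spaces $W_N$ and $W_N\times W_N$. Second, the
map $(x,y)\mapsto(x,y(s,-\alpha[xy]))$ is analytic on a convex set, takes
its values in the boundary $p[xy]=0$, and fixes $Z_N$. So an analytic
condition on histories which holds on a nonempty open part of $Z_N$ holds
on all of $Z_N$. We refer to this as \emph{continuation}.

A \emph{cut} is a point $(v,w)$ of some $Z_N$. A property holds at
\emph{almost every} cut if it holds on a dense open subset of $Z_N$ for all
large $N$. For a cut $(v,w)$, let $p_{v,w}$ be the positive multiple of
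$u\mapsto p(e^vue^w)$ which is a score. It is convergent, with $M$ replaced
by $M/(1-M|v|-M|w|)$.

\begin{lemma}\label{shift}
If $p_{v,w}$ is flat, so is $p$. Every group realization of $p_{v,w}$ is a
group realization of $p$.
\end{lemma}

\pf
Let $\alpha',\beta'$ belong to $p_{v,w}$. If $p_{v,w}$ is flat,
continuation shows that $\alpha'[x]+\beta'[y]=0$ whenever $p[vxyw]=0$. So
$\alpha'[v^{-1}x]+\beta'[yw^{-1}]=0$ whenever $p[xy]=0$. As
$\alpha'[v^{-1}(s,t)]=\alpha'[v^{-1}]+t$, the computation in
Lemma~\ref{flat}(1) shows that $p$ is flat.

For a group realization of $p_{v,w}$, let $D$ be the Zariski closure of the
zero set of $f$. By continuation, $\phi[u]\in D$ whenever $p[vuw]=0$. So
$\phi[u]\in\phi[v]D\phi[w]$ whenever $p[u]=0$. Any nonzero element of
$\calO_{G,1}$ vanishing on this translate of $D$ has image divisible
by~$p$.

\begin{dfn}
A {\em kernel of rank at most $d$} on $X\times Y$ is a function
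$\langle a(x),b(y)\rangle$, where $a:X\to\bbR^d$ and $b:Y\to\bbR^d$ are
arbitrary maps. A matrix of signs has {\em finite sign rank} if its nonzero
entries are the signs of one kernel of finite rank. It is {\em decided by
profiles} if its nonzero entries are a function of the signs of finitely
many such kernels.
\end{dfn}

A polynomial in two profiles $a(x)$ and $b(y)$ is a kernel of finite rank,
so the second notion covers all semialgebraic tests. The \emph{label matrix
near the cut $(v,w)$} is $(\sgn p[vxyw])_{x,y}$, where $x$ and $y$ range
over all histories of size less than some $\delta>0$.

\section{Construction of the group}\label{group}

In this section $k$ is any field of characteristic zero, and no convergence
is assumed.

\begin{theorem}\label{formal}
For a score $p$, the following are equivalent:
\begin{enumerate}
\item $\Delta p$ divides a nonzero element of $A\otimes A$ in the ring
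$A_2$;
\item $p$ is flat or has a group realization.
\end{enumerate}
\end{theorem}

\pf
A flat score satisfies (1) by definition. For a group realization, write
the composite of $f$ with the multiplication of $G$ as $R/R'$, where
$R,R'\in\calO_{G,1}\otimes\calO_{G,1}$ and $R'(1,1)\ne0$. Then $\Delta p$
divides $(\phi^*\otimes\phi^*)R\ne0$. Thus (2) implies (1).

Now assume (1), and assume that $p$ is not flat. We construct the group in
three lemmas. The first says that two general prefixes are brought to the
boundary by a common suffix. In the variables $g,g',h$, put
\[
C=A_3/\bigl(p(gh),\,p(g'h)\bigr).
\]
Solving for $x_0$ and $x_0'$ gives $C=k[[\bar x,\bar x',y]]$, so $C$
contains both $A_2/(p(gh))$ and $A_2/(p(g'h))$. Solving instead for $y_0$
and $x_0'$ gives
\[
C=k[[x,\bar x',\bar y]],\qquad y_0=\eta(x,\bar y),\qquad
x_0'=\psi(x,\bar x',\bar y).
\]
Partial derivatives in $C$ are taken in these last coordinates.

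\begin{lemma}\label{twostep}
The map from the ring $A_2$ of series in $g,g'$ to $C$ is injective.
\end{lemma}

\pf
At $\bar x'=0$ we have $\psi=-\beta(h)$. If also $\bar y=0$, then
$h=e^{-\alpha(g)s}$ and $\psi=\alpha(g)$. If $\psi$ did not involve
$\bar y$, it would follow that $\alpha(g)+\beta(h)=0$ modulo $p(gh)$. So
$\partial\psi/\partial y_j\ne0$ for some $j\ge1$.

Suppose that $R(x,\psi,\bar x')=0$. Differentiating with respect to $y_j$
shows that $\partial R/\partial x_0'$ also vanishes at $x_0'=\psi$. By
induction so do all derivatives of $R$ in $x_0'$. Taylor's formula in
$x_0'-\psi$ gives $R=0$, proving the lemma.

\medskip

Let $K$ be the field of fractions of $A$. For a subfield $E\subseteq K$, we
write $E(g)$, $E(gh)$, and so on for its images under substitution, and we
denote composita by juxtaposition. Choose a nonzero multiple
\[
Q=\sum_{i=1}^d a_i(g)b_i(h)
\]
of $\Delta p$ with $d$ as small as possible. The $a_i$ are linearly
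independent over $k$, and so are the $b_i$.

\begin{lemma}\label{addition}
The elements $e_i=a_i/a_1$ satisfy $e_i(gh)\in K(g)K(h)$.
\end{lemma}

\pf
In $A_2/(\Delta p)=k[[\bar x,y]]$, expand
$a_i=\sum_\mu a_{\mu i}(y)\bar x^\mu$. The matrix $(a_{\mu i})$ has rank at
least $d-1$ over $K(h)$. Otherwise its kernel would contain a nonzero vector
$c\in A^d$ with a zero entry, and $\sum a_i(g)c_i(h)$ would be a shorter
nonzero multiple of $\Delta p$. Hence the matrix of all derivatives
$(\partial_{\bar x}^\mu a_i)$ has rank at least $d-1$. By symmetry, so does
the matrix $(\partial_{\bar y}^\nu b_i)$ in the coordinates $(x,\bar y)$.

Let $\gamma$ be another group variable, and let $C[[\gamma]]$ be the ring
of power series over $C$ in its coordinates. Since
$p(g\gamma\cdot\gamma^{-1}h)=p(gh)$, we have in this ring
\begin{equation}\label{two}
\sum_i a_i(g'\gamma)\,b_i(\gamma^{-1}h)=0,\qquad
\sum_i a_i(g\gamma)\,b_i(\gamma^{-1}h)=0 .
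\end{equation}
Let $\calE$ be the subfield of the field of fractions of $C[[\gamma]]$
generated by $C$ and by all series in the two variables $g',\gamma$. By the
chain rule it is stable under $\partial/\partial x_j'$ and
$\partial/\partial y_j$ for $j\ge1$.

The derivatives in $\bar x'$ kill $b_i(\gamma^{-1}h)$. By the first equation
of (\ref{two}), the vector $b(\gamma^{-1}h)$ therefore lies in the kernel of
$(\partial_{\bar x'}^\mu a_i(g'\gamma))$. This matrix has entries in
$\calE$, and its rank is at least $d-1$, as one sees at $\gamma=1$. By
Cramer's rule,
\[
B_i=b_i(\gamma^{-1}h)/b_1(\gamma^{-1}h)\in\calE .
\]
The derivatives in $\bar y$ kill $a_i(g\gamma)$. By the second equation, the
vector $a(g\gamma)$ lies in the kernel of $(\partial_{\bar y}^\nu B_i)$.
This matrix has entries in $\calE$. By the Leibniz rule it has the same row
space as $(\partial_{\bar y}^\nu b_i(\gamma^{-1}h))$, so its rank is also at
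least $d-1$. Hence $e_i(g\gamma)\in\calE$.

For fixed $i$ this means that there are finitely many series
$u_j(g',\gamma)$ and elements $c_j,c_j'\in C$ such that
\begin{equation}\label{descend}
a_i(g\gamma)\sum_jc_ju_j=a_1(g\gamma)\sum_jc_j'u_j,\qquad
\sum_jc_ju_j\ne0 .
\end{equation}
Expanded in $\gamma$, the equation is a homogeneous linear system for the
$c_j,c_j'$. By Lemma~\ref{twostep} its coefficients lie in the subring $A_2$
of $C$. Its solution space is spanned by solutions with entries in $A_2$,
and one of these satisfies the inequality. So we may suppose that
(\ref{descend}) holds in the ring of series in $g,g',\gamma$, with
$c_j,c_j'$ series in $g,g'$.

The coefficient of a monomial in $x'$ in a product
$c(g,g')u(g',\gamma)$ belongs to $A\otimes A$. Take the coefficient in
(\ref{descend}) of a monomial which occurs in $\sum c_ju_j$. This expresses
$e_i(g\gamma)$ as a quotient of two elements of $A\otimes A$, proving the
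lemma.

\begin{lemma}\label{weil}
There is an accessible group system $(G,\phi)$ such that every $e_i$ lies
in $\phi^*k(G)$.
\end{lemma}

\pf
We use two facts about fields $L,L'$ which are linearly disjoint over a
common subfield $L_0$.

(a) If $L_1$ and $L_1'$ are intermediate fields of $L/L_0$ and $L'/L_0$,
then $L_1L'\cap LL_1'=L_1L_1'$. This follows from the tower property of
linear disjointness.

(b) For $z\in LL'$ there is a smallest intermediate field $L_1'$ with
$z\in LL_1'$, and it is finitely generated over $L_0$. It is the field of
definition of the $L'$-subspace
$\{(r,r')\mid r=zr'\}$ of $(L\oplus L)\otimes_{L_0}L'$.

Let $K_I$ be the field of fractions of the ring of series in the variables
$g_j$, $j\in I$. The fields $K_I$ and $K_J$ are linearly disjoint over
$K_{I\cap J}$. To see this, clear denominators in a linear relation and
take the coefficient of a monomial in the variables indexed by
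$J\setminus I$. By Lemma~\ref{addition} and (a),
\[
e_i(g_1g_2g_3)\in K_1K_{23}\cap K_{12}K_3=K_1K_2K_3 .
\]
By (b) there is a smallest field $E$, with $k\subseteq E\subseteq K$, such
that all these elements lie in $K_1E(g_2)K_3$. It is finitely generated.

We have $e_i\in E$. Indeed,
$a_i(g_1g_2g_3)R=a_1(g_1g_2g_3)R'$ with nonzero
$R,R'\in A\otimes E\otimes A$. Among the monomials in the coordinates of
$g_1,g_3$ which occur in $R$ or $R'$, take one of least degree. Its
coefficient gives $a_ir=a_1r'$ with $r,r'\in E$ not both zero.

Now consider the elements $e_i(g_1g_2g_3g_4)$. Grouping the last two
variables, and then the first two, shows that they lie in
\[
K_1E(g_2)K_{34}\cap K_{12}E(g_3)K_4=K_1E(g_2)E(g_3)K_4 .
\]
Let $L'$ be the smallest subfield of $K_{23}$ containing $k$ such that they
lie in $K_1L'K_4$. Grouping the middle variables gives
$L'\subseteq E(g_2g_3)$, and the minimality of $E$ forces equality. Hence
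\begin{equation}\label{law}
E(gh)\subseteq E(g)E(h).
\end{equation}
Replace $E$ by its compositum with its image under $g\mapsto g^{-1}$. Then
(\ref{law}) still holds. From $h=g^{-1}\cdot gh$ and $g=gh\cdot h^{-1}$ we
get
\[
E(g)E(gh)=E(g)E(h)=E(gh)E(h).
\]

The extension $E/k$ is regular, since $A\otimes\bar k$ is a domain. So
$\Delta$ defines an associative rational multiplication on a geometrically
integral variety with function field $E$, and the maps $(a,b)\mapsto(a,ab)$
and $(a,b)\mapsto(ab,b)$ are birational. Weil's theorem~\cite{Weil} states
that such a multiplication is birationally equivalent over $k$ to that of a
connected algebraic group $G$. The inclusion $k(G)=E\subseteq K$ is then a
point $\iota\in G(K)$ with $\iota(gh)=\iota(g)\iota(h)$.

The map $\Delta$ sends $K$ into the local ring $K(g)[[y]]$. So
$\iota(h)=\iota(g)^{-1}\iota(gh)$ is a point of $G$ over this ring, and it
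reduces to the identity at $y=0$. Now $K(g)[[y]]\cap K(h)=k[[y]]$, as one
sees by applying a $k$-linear retraction $K(g)\to k$ to coefficients. It
follows that $\iota$ maps $\calO_{G,1}$ into $A$ by a local homomorphism.
Its transpose maps $U$ to the algebra $U(\Lie G)$ of distributions at $1$.
The transpose is a map of bialgebras, because $\iota$ is a ring
homomorphism and $\iota(gh)=\iota(g)\iota(h)$. Its restriction $\phi$ to
$\frg$ satisfies $\phi^*=\iota$, proving the lemma.

\medskip

To finish the proof of the theorem, write $e_i=\phi^*f_i/\phi^*f_1$ with
$f_i\in\calO_{G,1}$. The prime $\Delta p$ does not divide $a_1(g)$, so
\[
\sum_i(\phi^*f_i)(g)\,b_i(h)=p(gh)R(g,h)
\]
for some nonzero $R\in A_2$. Take a monomial $y^\nu$ of least degree whose
coefficient $R_\nu(g)$ in $R$ is nonzero. Its coefficient on the right is
$pR_\nu\ne0$. Its coefficient on the left is $\phi^*f$, where $f$ is a
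linear combination of the $f_i$. So $(G,\phi)$ is a group realization, and
Theorem~\ref{formal} is proved.

\section{From profiles to power series}\label{profiles}

Let $X$ and $Y$ be open sets in Euclidean spaces, and let $F$ be analytic
on $X\times Y$. Suppose that $Z=\{F=0\}$ is nonempty and that the partial
differentials $F_x$ and $F_y$ vanish nowhere on $Z$. The \emph{Levi form}
at a point of $Z$ is the restriction of $F_{xy}$ to
$\ker F_x\times\ker F_y$. Multiplying $F$ by a nonvanishing function only
rescales it.

\begin{theorem}\label{regular}
Suppose that the Levi form is nonzero at every point of $Z$, and that
$\sgn F$ is decided by profiles, using kernels of rank at most $d$. Then at
some point of $Z$ the Taylor series $\hat F$ divides a nonzero formal
series $\sum_{i=1}^d\hat a_i(x)\hat b_i(y)$.
\end{theorem}

We use three standard results.
\begin{itemize}
\item The Kuratowski--Ulam theorem \cite[8.41]{Kechris}, in local charts,
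shows that a residual subset of the domain of a submersion meets the fibre
in a residual set over a residual set of points.
\item Under the hypotheses on $F$, the operator
$f\mapsto\int f(x)\,\delta(F(x,y))\,dx$ maps $H^\sigma_{\rm comp}(X)$ to
$H^{\sigma+1/2}_{\rm loc}(Y)$. This is H\"ormander's estimate
\cite[Section~4.3]{Hormander}. The operator has order
$\frac12-\frac14(\dim X+\dim Y)$, and its canonical relation submerses onto
$X$ and $Y$ and maps to $T^*X$ and $T^*Y$ with ranks at least $\dim X+2$
and $\dim Y+2$.
\item For $\sigma\ge0$, a smooth function of finitely many continuous
functions in $H^\sigma_{\rm loc}$ is again in $H^\sigma_{\rm loc}$
\cite[Chapter~5]{RS}.
\end{itemize}

\pf
A \emph{box} is an open product $X'\times Y'$ whose intersection with $Z$
is nonempty and projects onto both factors. The projections of $Z$ are open
maps. So any open product meeting $Z$ can be trimmed to a box without
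changing its intersection with $Z$; we do this whenever we shrink a factor.
Also, residual subsets of either factor have residual preimages in $Z$. We
write $Z^y\subset X'$ and $Z_x\subset Y'$ for the fibres of $Z$ in the
current box.

A \emph{relation of length $n$} on a box consists of residual sets
$X_0\subseteq X'$ and $Y_0\subseteq Y'$ and continuous maps
$a:X_0\to\bbR^n$ and $b:Y_0\to\bbR^n$ such that $\langle a,b\rangle$
vanishes on $Z\cap(X_0\times Y_0)$, but does not vanish identically in any
sub-box.

\begin{lemma}\label{baire}
Some box carries a relation of length at most $d$.
\end{lemma}

\pf
Call a set \emph{thick} in an open set if it is nonmeager in each nonempty
open subset. Call a pair $I\subseteq X'$, $J\subseteq Y'$ thick if
$X'\times Y'$ is a box and $I,J$ are thick in $X',Y'$. On such a pair $F$
takes both signs. So the signs of the given kernels cannot all be made
constant by passing successively to thick subpairs. Hence there are a kernel
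$Q=\langle a,b\rangle$ and a thick pair $(I,J)$ such that $\sgn Q$ is
constant on no thick subpair. After rescaling by positive functions, we may
assume that $a$ and $b$ are bounded.

For each rational open ball $B\subset\bbR^d$, let $X_B$ be the largest open
set in which $I\cap a^{-1}(B)$ is thick. The part of $I\cap a^{-1}(B)$
outside $X_B$ is meager. Remove all these parts from $I$. Let $X_0$ be the
complement in $X'$ of the boundaries of all the $X_B$; it is residual. Let
$\Gamma(x)$ be the set of limits of $a(x_j)$ for sequences $x_j\to x$ in
$I$. It is compact and upper semicontinuous in $x$, and it contains $a(x)$
if $x\in I$.

If $x\in X_0$ and $\Gamma(x)$ meets $B$, then $x\in\overline{X_B}$, so
$x\in X_B$. At every point of $X_B$ the set $\Gamma$ meets $\overline B$.
Thus $\Gamma$ is continuous on $X_0$. Define $Y_B$, $Y_0$ and $\Gamma'$ in
the same way from $b$. For $(x,y)\in Z\cap(X_0\times Y_0)$, the sets
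$\Gamma(x)$ and $\Gamma'(y)$ are orthogonal. Otherwise there would be balls
$B,B'$ on whose product the inner product has constant sign, with
$(x,y)\in X_B\times Y_{B'}$. This would give a thick subpair on which
$\sgn Q$ is constant.

Near a point of $Z\cap(X_0\times Y_0)$ where the sum of their dimensions is
largest, the spans of $\Gamma(x)$ and $\Gamma'(y)$ have constant dimensions
and have continuous bases $a^\mu(x)$ on $X_0$ and $b^\nu(y)$ on $Y_0$. If no
pair $(a^\mu,b^\nu)$ were a relation on any sub-box, we could shrink the box
until all the $\langle a^\mu,b^\nu\rangle$ vanished identically. Then $Q$
would vanish on a thick subpair. This contradiction proves the lemma.

\medskip

Take a relation whose length $n$ is least among the relations on all boxes.
The components of $a$ are then linearly independent on every nonempty open
set, and so are those of $b$. After shrinking the box and dividing, we may
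assume that $a_1=b_1=1$.

\begin{lemma}\label{extend}
Let $Y_1$ be the set of $y\in Y'$ for which $X_0$ is dense in $Z^y$. After
shrinking $Y'$, the restriction of $b$ to $Y_0\cap Y_1$ extends continuously
to $Y_1$, and $a(Z^y\cap X_0)$ spans $b(y)^\perp$ for every $y\in Y_1$.
\end{lemma}

\pf
The set $Y_1$ is residual by the Kuratowski--Ulam theorem. For $y\in Y_1$,
let $V(y)$ be the orthogonal complement of $a(Z^y\cap X_0)$. Every vector
in $a(Z^y\cap X_0)$ is a limit of vectors in $a(Z^{y'}\cap X_0)$ as
$y'\to y$ in $Y_1$. So near a point where $\dim V$ is least, $V$ has
constant dimension and is continuous. It contains $b(y)$ for
$y\in Y_0\cap Y_1$.

Suppose that $\dim V\ge2$. Locally $V$ has a continuous basis whose matrix
contains an identity block, so each basis vector $b'$ has a component which
is identically zero. The kernels $\langle a,b'\rangle$ vanish on
$Z\cap(X_0\times Y_1)$ and have length less than $n$. By minimality they
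all vanish identically on some sub-box. Then so does $\langle a,b\rangle$,
which is impossible. So $V(y)$ is a line. Near a point of $Y_0\cap Y_1$ its
generator with first component $1$ is the required extension.

\begin{lemma}\label{continuous}
Some box carries a relation of length $n$ with $X_0=X'$, $Y_0=Y'$ and
$a_1=b_1=1$.
\end{lemma}

\pf
Apply Lemma~\ref{extend} and replace $Y_0$ by $Y_1$. We claim that $Y_1$ is
dense in $Z_x$ for \emph{every} $x\in X'$. Fix $x$ and consider the manifold
\[
T=\{\,(x',y)\mid y\in Z_x,\ x'\in Z^y\,\}.
\]
It submerses onto $Z_x$. Its projection to $X'$ is a submersion wherever
$F_y(x',y)$ and $F_y(x,y)$ are independent. Since the Levi form is nonzero,
the direction of $F_y(x',y)$ is not constant on any open subset of $Z^y$.
So independence holds on a dense open subset of $T$, and the preimage of
$X_0$ is residual in $T$. The Kuratowski--Ulam theorem for $T\to Z_x$ proves
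the claim.

Now Lemma~\ref{extend}, with the factors interchanged, extends $a$
continuously to an open set. A third application does the same for $b$,
proving the lemma.

\medskip

We next raise the regularity of this relation. Suppose that
$a\in H^\sigma_{\rm loc}$ on some sub-box; this is true for $\sigma=0$. By
Lemma~\ref{extend}, applied in that sub-box, there is a point $y_0$ for
which $a(Z^{y_0})$ spans $b(y_0)^\perp$. Choose a smooth compactly supported
$\chi\ge0$ which is positive at points of $Z^{y_0}$ where the values of $a$
span this hyperplane. Put
\[
M(y)=\int\chi(x)\,a(x)a(x)^{T}\,\delta(F(x,y))\,dx .
\]
This matrix is continuous and lies in $H^{\sigma+1/2}_{\rm loc}$. It is
positive semidefinite, it satisfies $M(y)b(y)=0$, and it has rank $n-1$ at
$y_0$. Since $b_1=1$, deleting its first row and column leaves a matrix
which is invertible near $y_0$. There $b$ is a smooth function of $M$. So
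$b\in H^{\sigma+1/2}_{\rm loc}$ on a smaller box.

Alternate the roles of $a$ and $b$ and apply the Sobolev embedding theorem.
For each $j$, the points of $Z$ in our box near which $a$ and $b$ are $C^j$
then form a dense open set. At every point of the residual intersection of
these sets, $a$ and $b$ have Taylor series, and $\hat F$ divides
$\sum\hat a_i\hat b_i$.

Among these points choose one where the span of all derivatives of $a$,
including $a$ itself, has the largest dimension $\rho$. Say the derivatives
of order at most $j$ span it. Nearby, these derivatives span a space of
dimension at least $\rho$, and by density those of order at most $j+1$ span
a space of dimension at most $\rho$. So they span a $C^1$ bundle of
subspaces which is closed under differentiation, and hence locally constant.
The independence of the components of $a$ gives $\rho=n$. Thus the
$\hat a_i$ are linearly independent, and $\sum\hat a_i\hat b_i\ne0$. This
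proves Theorem~\ref{regular}.

\section{Realizations of labels}\label{labels}

\begin{theorem}\label{main}
Let $p$ be a convergent real score. The following are equivalent:
\begin{enumerate}
\item near some cut, the label matrix has finite sign rank;
\item near some cut, the label matrix is decided by profiles;
\item $\Delta p$ divides a nonzero element of $U^*\otimes U^*$;
\item $p$ is flat or has a group realization;
\item at least one of the following holds:
\begin{enumerate}
\item there is an analytic system on an interval whose state $z[w]$
satisfies $\sgn p[w]=\sgn z[w]$ whenever $|w|<2\varepsilon$;
\item there are a real group system $(G,\phi)$ and a rational function $f$
on $G$ such that, at almost every cut $(v,w)$, the function $f$ is regular
at $\phi[vw]$ and
\[
\sgn p[vuw]=\sgn f(\phi[vuw])
\]
for all histories $u$ of sufficiently small size.
\end{enumerate}
\end{enumerate}
\end{theorem}

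\pf
Theorem~\ref{formal} shows that (3) and (4) are equivalent, and clearly (1)
implies (2).

We show that (4) implies (5). If $p$ is flat, (\ref{update}) holds for
histories by analyticity. So $\alpha[w]$ is the state of the analytic system
with $V_r(z)=\partial_t\alpha[(s,z)(r,t)]|_{t=0}$, which gives (5a).

For a group realization, choose $f$ as in (\ref{simple}) and put
$f'=\phi(s)f$. By continuation, $\phi[u]$ lies in the Zariski closure of the
zero set of $f$ whenever $p[u]=0$. Again by continuation, at almost every
cut $f$ is regular and $f'$ is nonzero at $\phi[vw]$. Let $u'=vuw$ with
$|u|$ small. Then $\phi[u']$ is close to $\phi[vw]$, and $\alpha[u']$ is
small. The function $t\mapsto f(\phi[u'(s,t)])$ vanishes at
$t=-\alpha[u']$, and for small $t$ its derivative has the sign of
$f'(\phi[vw])$. Therefore
\[
\sgn (ff')(\phi[u'])=\sgn\alpha[u']=\sgn p[u'] ,
\]
and $ff'$ satisfies (5b).

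We show that (5) implies (1). Flows on an interval preserve order, so in
case (a) we have $\sgn p[xy]=\sgn(z[x]-z[y^{-1}])$ for small $x,y$. In case
(b), near $(\phi[v],\phi[w])$ the composite of $f$ with multiplication is a
quotient of two kernels of finite rank with nonvanishing denominator. The
numerator, up to a constant sign, gives the labels.

It remains to show that (2) implies (4). By Lemma~\ref{shift} we may replace
$p$ by $p_{v,w}$. After decreasing $\varepsilon$, we may then assume that
$\sgn p[xy]$ is decided by kernels of rank at most $d$ for all
$|x|,|y|<\varepsilon$. We may also assume that $p$ is not flat.
Theorem~\ref{regular} applies to only finitely many variables at a time.
The next two lemmas show that it does apply, and that finitely many
variables are enough.

\begin{lemma}\label{levi}
For all large $N$, the Levi form is nonzero on a dense open subset of
$Z_N$.
\end{lemma}

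\pf
Otherwise, by continuation, it vanishes identically on $Z_N$ for
arbitrarily large $N$. Put $F(x,y)=p[xy]$. Near the origin, $\ker F_x(x,y)$
is then constant as $y$ moves in the fibre over $x$. So the fibres over the
points $y$ are the leaves of a single foliation. If $a$ is a first integral,
$Z_N$ has a local equation $a[x]+b[y]=0$ with $\partial_ta[(s,t)]\ne0$. The
computation in Lemma~\ref{flat}(1) gives $\alpha[x]+\beta[y]=0$ on $Z_N$
near the origin. Hence $p$ is flat, a contradiction.

\begin{lemma}\label{rank}
For all $N$ and all histories $y_1,\ldots,y_l$ of size less than
$\varepsilon$, the map $x\mapsto(\alpha[xy_1],\ldots,\alpha[xy_l])$ has rank
at most $d$ on $W_N$. The same holds for the maps
$y\mapsto(\beta[x_1y],\ldots,\beta[x_ly])$.
\end{lemma}

\pf
We may take $N$ so large that Lemma~\ref{levi} applies and $W_N$ contains
the $y_i$. Apply Theorem~\ref{regular} to $F(x,y)=\alpha[xy]$ near a point
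where the Levi form is nonzero. We obtain
\[
\sum_{i=1}^d\hat a_i\hat b_i=\hat F^jR,\qquad j\ge1,\quad \hat F\nmid R .
\]
Let $\zeta$ be a formal vector field in $x$ alone which kills all the
$\hat a_i$. Applying it to this equation shows that the prime $\hat F$
divides $\zeta\hat F$. If $t$ is the last amount of $y$, then $F-t$ does not
depend on $t$. So $\zeta\hat F$ does not depend on $t$ either, and it must
be zero.

Over the field of fractions of the power series in $x$, these vector fields
span a subspace of codimension at most $d$. Hence
$F_x(x,y^{(0)})\wedge\cdots\wedge F_x(x,y^{(d)})$ has zero Taylor series at
one point of $W_N^{d+2}$. Being analytic, it vanishes identically. This
proves the first statement, and the second is symmetric.

\medskip

Let $n$ be the largest rank attained by any map of the first kind in
Lemma~\ref{rank}, on any $W_N$. Choose $y_1,\ldots,y_n$ so that
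\[
\pi(x)=(\alpha[xy_1],\ldots,\alpha[xy_n])
\]
attains it. Choose $\pi'(y)$, of rank $n'$, in the same way from $\beta$.
For large $N$ there is a cut $(v,w)\in Z_N$ at which $\pi$ and $\pi'$ have
full rank and the Levi form is nonzero. Choose small analytic submanifolds
$X\ni v$ and $Y\ni w$ of $W_N$ on which $\pi$ and $\pi'$ are charts. Put
\[
\rho=(\pi|_X)^{-1}\circ\pi,\qquad \rho'=(\pi'|_Y)^{-1}\circ\pi' .
\]

Let $(v',w')\in X\times Y$, and let $N'$ be arbitrary. Let $\tilde x$ range
over concatenations of an element of $W_N$ near $v'$ with an element of
$W_{N'}$ near the origin. By the maximality of $n$, every function
$\alpha[\tilde xy]$ with $|y|<\varepsilon$ is constant on the local fibres
of $\pi$. So $\alpha[\tilde xy]=\alpha[\rho(\tilde x)y]$. In the same way,
$\beta[x\tilde y]=\beta[x\rho'(\tilde y)]$ when $\tilde y$ is an element of
$W_{N'}$ near the origin followed by an element of $W_N$ near $w'$. Since
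$\alpha$, $\beta$ and $p$ differ by positive analytic factors,
\begin{equation}\label{factor}
p[\tilde x\tilde y]=(\mbox{positive analytic factor})\cdot
p[\rho(\tilde x)\rho'(\tilde y)] .
\end{equation}

Let $F$ be the restriction of $p[xy]$ to $X\times Y$. By (\ref{factor}), its
partial differentials and its Levi form are nonzero at $(v,w)$. Shrink $X$
and $Y$ and apply Theorem~\ref{regular}. We get a cut
$(v',w')\in X\times Y$ at which $\hat F$ divides a nonzero element
\[
Q\in\bbR[[z_1,\ldots,z_n]]\otimes\bbR[[z'_1,\ldots,z'_{n'}]] ,
\]
where $z=\pi-\pi(v')$ and $z'=\pi'-\pi'(w')$.

Let $\hat\pi_i\in A$ be the solution $t$, with zero constant term, of
\[
p\bigl(e^{v'}g\,e^{y_i}e^{-(\alpha[v'y_i]+t)s}\bigr)=0 .
\]
On each $W_{N'}$ it restricts to the Taylor series of
$\pi_i(v'x)-\pi_i(v')$. Define $\hat\pi'_i$ in the same way for
$\pi_i'(yw')-\pi_i'(w')$. By (\ref{factor}), $\Delta p_{v',w'}$ divides
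$\hat F(\hat\pi(g),\hat\pi'(h))$. So it divides
\[
Q(\hat\pi(g),\hat\pi'(h))\in A\otimes A .
\]

We check that this element is not zero. For large $N'$, the histories
$x=v'^{-1}x'$ with $x'\in W_N$ have the sequence of types of $W_{N'}$ and
size less than $2\varepsilon$. So the analytic map $x\mapsto\pi(v'x)$ has
generic rank $n$, and its Jacobian has an $n\times n$ minor with nonzero
Taylor series at the origin. By the chain rule, the kernel of the
substitution $\bbR[[z]]\to A$ is closed under partial differentiation. Being
a proper ideal, it is zero. The same holds for $\hat\pi'$, so the tensor
product of the two substitutions is injective.

Thus $p_{v',w'}$ satisfies (3). By Theorem~\ref{formal} it satisfies (4),
and by Lemma~\ref{shift} so does $p$. This proves Theorem~\ref{main}.

\section{Minimal and linear realizations}\label{minimal}

The next theorem holds over any field of characteristic zero. It shows that
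the decision boundary determines the smallest group up to isogeny.

\begin{theorem}\label{unique}
Let $p$ be a score which is not flat and has a group realization. Let $G_0$
be a group realization of least dimension, and let $G$ be any group
realization. Then there is a group system which maps onto $G$ by an isogeny
and maps onto $G_0$, both maps being compatible with the events. In
particular, $G_0$ is unique up to isogeny.
\end{theorem}

\pf
For a group realization $(G,\phi)$, let $D\subsetneq G$ be the subvariety
through $1$ defined by the prime ideal $(\phi^*)^{-1}(pA)$. Its function
field lies in the field of fractions of $A/pA=k[[\bar x]]$, so $D$ is
geometrically integral.

\begin{lemma}\label{hypersurface}
The variety $D$ has codimension one in $G$.
\end{lemma}

\pf
Put $\frh=\phi(\frg)$. The normalizer of $\frh$ is a closed subgroup whose
Lie algebra contains $\frh$, so it is $G$. For the same reason $G$ acts
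trivially on $\Lie G/\frh$. So a left invariant one-form which kills $\frh$
is bi-invariant and closed.

For $\xi\in\frg$, the derivation
\[
\delta_\xi a=\xi\lact a-\frac{\xi\lact p}{s\lact p}\;s\lact a
\]
acts on $A/pA$. For the basis elements other than $s$, these derivations
agree at the origin with the $\partial/\partial x_j$. So one of them lowers
the order of any nonzero nonunit, and the only ideals stable under all of
them are $0$ and $A/pA$. It follows that a fraction $c$ killed by all
$\delta_\xi$ lies in $k$: apply this first to the ideal of denominators of
$c$, and then to the ideal generated by $c-c(1)$.

Choose $f$ as in (\ref{simple}). Modulo $p$, the coefficient in
$\delta_\xi$ equals $c_\xi=\phi(\xi)f/\phi(s)f$. So $\delta_\xi$ restricts
to the rational vector field $\phi(\xi)-c_\xi\phi(s)$ on $D$.

Suppose that $D$ has codimension at least two. Its conormal space at the
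generic point contains a nonzero element which kills $\phi(s)$. This element
kills every $\delta_\xi$, and hence all of $\frh$. So there is a relation
$\sum c_i\,\omega_i|_D=0$, where $c_i\in k(D)$, $c_1=1$, and the $\omega_i$
are independent invariant forms killing $\frh$. Take a shortest such
relation. Its Lie derivative along $\delta_\xi$ is
$\sum(\delta_\xi c_i)\,\omega_i|_D=0$, so all $\delta_\xi c_i$ vanish and
$c_i\in k$. Thus a nonzero bi-invariant form $\omega$ vanishes on $D$.

Multiplication pulls $\omega$ back to the sum of its pullbacks from the two
factors, and inversion changes its sign. So $\omega$ vanishes on the closed
subgroup $H$ generated by $D$, which is a finite product of copies of $D$
and $D^{-1}$. Hence $H\ne G$ and $\frh\not\subseteq\Lie H$. Choose a
function on $H\backslash G$ which is regular and zero at the base point and
whose differential does not kill $\frh$. Let $z\in A$ be its image under
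$\phi^*$. Then $p$ divides $z$, and $z$ has a nonzero linear part, so
$z(s)\ne0$. Modulo $p(gh)$ the image of $gh$ in $G$ lies in $H$, so
$z(g)=z(h^{-1})$. By Lemma~\ref{flat}(1), $p$ is flat. This contradiction
proves the lemma.

\medskip

Let $G'$ be the accessible part of the product system $G\times G_0$. It is
a group realization, and it maps onto both factors. Let $L$ and $L_0$ be the
identity components of the two kernels. By Lemma~\ref{hypersurface}, the
subvariety $D'\subset G'$ is a hypersurface. It lies in the preimage of $D$,
so it is a component of that preimage and is invariant under $L$. In the
same way it is invariant under $L_0$. Hence $G'/LL_0$ is a group
realization. Its dimension is at least $\dim G_0=\dim G'/L_0$, so
$L\subseteq L_0$. The system $G'/L$ has the required properties, and
Theorem~\ref{unique} is proved.

\medskip

A \emph{linear system} has its states in $\bbR^n$, and the event $(r,t)$
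multiplies the state by a matrix $e^{tM_r}$. In control theory such systems
are called bilinear. We can now give the form that Theorem~\ref{classical}
takes for labels.

\begin{corollary}\label{linear}
Let $p$ be a convergent real score which is not flat. The following are
equivalent:
\begin{enumerate}
\item near some cut, the labels are produced by a linear system with a
semialgebraic classifier;
\item near almost every cut, the labels are the signs of the output of one
linear system with a linear output;
\item the label matrix has finite sign rank near some cut, and $G_0$ is
affine.
\end{enumerate}
\end{corollary}

\pf
Assume (1), and let $G\subseteq GL_n$ be the accessible group system of the
matrices $M_r$. The label of $vuw$ is a function of the signs of finitely
many nonzero regular functions of $\phi[u]\in G$. Their product vanishes
when $p[vuw]=0$, since the label changes there. So $G$ is a group
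realization of $p_{v,w}$, and by Lemma~\ref{shift} of $p$. Finite covers and
quotients of affine groups are affine, so Theorems~\ref{main}
and~\ref{unique} give (3).

Assume (3). The function in (\ref{simple}), and hence the one in
Theorem~\ref{main}(5b), can be taken in the coordinate ring of $G_0$. Its
right translates span a finite dimensional space, so it is a matrix
coefficient of a representation. This gives (2), which implies (1).

\medskip

The following examples show that groups which are not affine are needed,
that finite Lie rank is not enough, and that the line is a separate case.

\begin{example}
{\rm
Let $S_0=\{s,r\}$, and let $\sigma$ and $\tau$ be the total amounts of the
two types in a history. Put $p[w]=\sigma-\sn\tau$, where $\sn$ is Jacobi's
elliptic function of modulus $0<\kappa<1$. By its addition formula, $p[xy]$
has the same sign as
\[
(\sigma_x+\sigma_y)(1-\kappa^2\sn^2\tau_x\sn^2\tau_y)
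-\sn\tau_x\sn'\tau_y-\sn'\tau_x\sn\tau_y .
\]
So the label matrix on all histories has sign rank at most $6$.

No linear system with a semialgebraic classifier produces these labels near
any cut. If one did, the first step in the proof of Corollary~\ref{linear}
would give a nonzero matrix coefficient $q$ of a linear system which is
divisible by $p$. Choose a small history $w$ with $q[w]\ne0$. Then
\[
E(\sigma,\tau)=q[w\,(s,\sigma-\sigma_w)(r,\tau-\tau_w)]
\]
is a nonzero entire function of exponential type, and $E(\sn\tau,\tau)=0$.
For each complex $\sigma$, the zeros of $E(\sigma,\cdot)$ contain a
translate of the period lattice of $\sn$. By Jensen's formula $E=0$, a
contradiction.
}
\end{example}

\begin{example}
{\rm
Let three event types act on the plane by the vector fields
$s=\partial_2$, $\partial_1$ and $z_1^3\partial_1$. Start at the origin and
take the score $z_2-z_1^2$. The series $p$ has Lie rank at most $2$. We
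claim that its label matrix is not decided by profiles near any cut.

Here $\alpha=p$. The histories $x=(\partial_1,t)(s,t^2)$ all have
$\alpha[x]=0$, while $\alpha[x(\partial_1,t')]=-2tt'-t'^2$ depends on $t$.
By (\ref{update}), $p$ is not flat.

Suppose that $p$ has a group realization, with $f$ as in (\ref{simple}).
For $\xi\in\ker\phi$ we have $\xi\lact\phi^*f=0$, so $p$ divides
$\xi\lact p$. Thus the vector field of $\xi$ is tangent to the parabola
$z_2=z_1^2$. The ideal $\ker\phi$ has finite codimension, while the three
vector fields generate an infinite dimensional Lie algebra. So some element
of $\ker\phi$ acts by a nonzero polynomial vector field. Taking brackets
with $\partial_1$ and $\partial_2$, we find one which acts by a nonzero
constant vector field. No such field is tangent to the parabola. The claim
follows from Theorem~\ref{main}.
}
\end{example}

\begin{example}
{\rm
The vector fields $d/dz$ and $z^3\,d/dz$ on the line, with score $z$, give a
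flat series. The argument of the previous example shows that it has no
group realization.
}
\end{example}

\end{document}
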